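# Optimal Adaptation to Unknown Heavy Tails in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process (GP) bandit optimization of a function in a reproducing kernel Hilbert space (RKHS) when the noise has only a $(1+\epsilon)$-th moment, bounded by $\nu$. Existing algorithms take $\epsilon$ and $\nu$ as inputs. We remove both inputs and determine what their removal costs. Our algorithm has one tuning parameter, a regret budget $R$. Its regret is $\tilde O(R+T\gamma_T^{(1+\epsilon)/2}R^{-\epsilon})$ for every $(\epsilon,\nu)$, where $\gamma_T$ is the maximum information gain. A sharper form of this bound is optimal for every Hölder continuous kernel of rank at least two. Given any algorithm, one choice of $R$ matches its worst-case regret, up to logarithmic factors, simultaneously on all noise classes whose scale is at least that of the objective. For Matérn kernels in dimension $d$, the smoothness $\omega$ and the RKHS norm can be unknown too, and the Pareto-optimal regret exponents are exactly $\max\{a,\,1-a\epsilon\omega/(\omega+d\epsilon)\}$ with $a\in[1/2,1)$.

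## 1 Introduction

In GP bandit optimization, a learner maximizes an unknown function of RKHS norm at most $B$ from $T$ noisy evaluations. When the noise is heavy-tailed, the usual assumption is that its $(1+\epsilon)$-th moment is at most $\nu$, for some $\epsilon\in(0,1]$. Building on Chowdhury and Gopalan [2], Park and Lee [1, Theorem 6] state the regret bound

$$O\big(B\nu^{\frac1{1+\epsilon}}\,\gamma_T\,T^{\frac1{1+\epsilon}}\ln T\big)\tag{1}$$

for a median-of-means version of GP-UCB. For the Matérn kernel, (1) is sublinear only when $\omega>d/(2\epsilon)$. The best Matérn bound we know of is due to Tajdini, Scarlett and Jamieson [3]:

$$\tilde O\big(T^{1-\frac{\epsilon}{1+\epsilon}\cdot\frac{2\omega}{2\omega+d}}\big).\tag{2}$$

All of these algorithms must be told $\epsilon$ and $\nu$. Those numbers describe events that may be too rare to appear in the data, so they cannot be estimated reliably. With finitely many arms, not knowing them provably increases the regret [8]. No single algorithm is then best for every tail, and the task is to find all the optimal trade-offs.

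We solve this task for GP bandits. Our contributions are the following.

- **A bound without $\epsilon$ and $\nu$.** We introduce Refereed GP Design (Ref-GP). With budget $R$, its regret is bounded, up to logarithmic factors, by a quantity $\Psi_T(R;\epsilon,\nu)$ for every $(\epsilon,\nu)$ (Theorem 4). We bound $\Psi_T$ through $\gamma_T$ and compute it for Matérn kernels (Theorem 5). For $d>\omega$, one choice of $R$ beats the exponent in (2) for every $\epsilon<1$, although (2) uses the true $\epsilon$ and $\nu$.
- **Optimality for general kernels.** For every algorithm there is one $R$ such that its worst-case regret is at least of order $\Psi_T(R;\epsilon,\nu)$ for all $\epsilon$ and all $\nu\ge B^{1+\epsilon}$ (Theorem 7). Varying $R$ therefore traces the whole Pareto frontier.
- **Unknown smoothness.** For Matérn kernels, the same exponents are attainable without knowing the smoothness, the length scale or the RKHS norm (Theorem 6). They are the only Pareto-optimal exponents (Theorem 8).

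## 2 Related Work

Under sub-Gaussian noise, GP-UCB has regret $\tilde O(\gamma_T\sqrt T)$ [5], and methods based on experimental design reach $\tilde O(\sqrt{\gamma_TT})$ [6, 7]. Bubeck et al. [4] introduced heavy-tailed bandits. The kernel results [1, 2, 3] all assume a known tail.

Adaptation to the tail has mainly been studied for $K$ unrelated arms. Genalti et al. [8] proved that it has a cost, and the optimal cost was posed as an open problem in [9]. Genalti and Metelli [10], the closest work to ours in aim, obtain matching trade-offs with an explore-then-commit rule; see also [11] and, for an unknown range, [12]. Their criterion normalizes regret by the unknown scale and assumes no bound on the means. Their exploration is uniform over the arms. With a kernel, both the best design and the best estimator can depend on the unknown tail, and this is the difficulty we address. In linear regression with random covariates, where samples carry no regret, adaptation is free [16].

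For sub-Gaussian noise, the cost of unknown smoothness was identified by Locatelli and Carpentier [13] and Hadiji [14], and for kernels by Liu and Singh [15]. At $\epsilon=d=1$ our exponents have the form of Hadiji's admissible rates.

We use several known ideas.

- Estimating each function value by a robust mean of weighted payoffs comes from [6], and from [3] for $\epsilon<1$.
- Our width and its dual form are Donoho's modulus of continuity [17]. The quantity $\Lambda$ below is related to the constrained decision-estimation coefficient [18].
- Keeping estimated gaps within a constant factor of true gaps by induction follows [19].
- The selection step combines Lepski's rule [20] with pairwise comparisons in the spirit of [21]. Here each comparison is settled by new samples, whose number is set by their regret cost.
- The lower bounds hide a change of mean in rare large payoffs, as in [4, 8, 10, 12].

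## 3 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a continuous kernel with $\max_xk(x,x)=1$. Write $\mathcal H$ for its RKHS, $\phi(x)=k(x,\cdot)$, and $F=\{h:\|h\|_{\mathcal H}\le B\}$. In round $t\le T$, with $T\ge4$, the learner picks $x_t$, possibly at random, and observes $y_t=f(x_t)+\eta_t$.

**Assumption 1 (Boundedness).** $f\in F$. In particular $|f|\le B$.

**Assumption 2 (Heavy-tailed noise).** For some $\epsilon\in(0,1]$ and $\nu>0$, conditionally on the past and on $x_t$, the noise $\eta_t$ has mean zero and $(1+\epsilon)$-th absolute moment at most $\nu$.

The learner knows neither $\epsilon$ nor $\nu$. We write

$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon},\qquad \sigma=\nu^{1/p},\qquad s=B+\sigma .$$

Thus $1/p+1/q=1$ and $\epsilon=1/(q-1)$. The gap function of $g$ is $\Delta_g=\max g-g$, and the regret is $\mathrm{Reg}_T=\sum_{t\le T}\Delta_f(x_t)$. For a probability measure $\mu$, we write $\mu(h)=\int h\,d\mu$, and $\|h\|_{q,\mu}$ is the $L_q(\mu)$ norm. The constants $C,c>0$ may change between lines and are absolute unless stated otherwise. The notation $\tilde O$ hides powers of $\ln T$ and treats $B,\nu$ as fixed.

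The Matérn kernel with smoothness $\omega$ and length scale $l$ has spectral density proportional to $(2\omega/l^2+|\xi|^2)^{-\omega-d/2}$. Up to equivalence of norms, its RKHS consists of the restrictions to $\mathcal X$ of the real functions $h(x)=\int\hat h(\xi)e^{i\xi\cdot x}d\xi$ with

$$\|h\|_\omega^2=\int|\hat h(\xi)|^2(1+|\xi|^2)^{\omega+d/2}d\xi<\infty$$

(see [22]). For this kernel we take $\mathcal X=[0,1]^d$ and put

$$D=\frac d\omega,\qquad \alpha=\frac1{q+D-1}=\frac{\epsilon\omega}{\omega+d\epsilon}.$$

Note that $\alpha\le\epsilon$ and $(q+D)\alpha\le2$.

## 4 Algorithms

Our bounds use two measures of complexity.

**Definition 1 (Maximum information gain [5]).** $\gamma_T=\max_{x_1,\dots,x_T}\frac12\ln\det\big(I+[k(x_i,x_j)]_{i,j}\big)$.

**Definition 2 (Budgeted width).** For a probability measure $\mu$ on $\mathcal X$, let

$$W_\mu(x;q,\tau)=\sup\{h(x):h\in F,\ \|h\|_{q,\mu}\le\tau\}.$$

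For $R>0$, let

$$\Lambda(R;s)=\sup_{g\in F}\ \inf_{\mu:\,T\mu(\Delta_g)\le R}\ \sup_{x}\big[W_\mu(x;q,sT^{-1/q})-\Delta_g(x)\big],$$

$$\Psi_T(R;\epsilon,\nu)=\min\big\{BT,\ R+T\Lambda(R;s)+Ts^{1+\epsilon}R^{-\epsilon}\big\}.$$

The width $W_\mu(x)$ is the largest change at $x$ that heavy-tailed noise can conceal from $T$ samples of $\mu$. So $\Lambda$ measures how far the true maximum can exceed the apparent one after the best exploration of regret $R$. A weighted geometric mean of two numbers is at most their sum, so

$$sT^{1/p}=R^{1/q}(Ts^pR^{-\epsilon})^{1/p}\le R+Ts^pR^{-\epsilon}.\tag{3}$$

**Refereed GP Design.** The algorithm plays on a finite set $Z\subset\mathcal X$ and keeps its estimates in a compact class $G\subset[-B,B]^Z$ that contains $0$. It has a list $\Theta$ of *candidates* $\theta=(F_\theta,\epsilon_\theta,s_\theta)$, where $F_\theta$ is a centred RKHS ball. The exponents $p_\theta,q_\theta$ are defined from $\epsilon_\theta$ as above. A candidate is *valid* if $f\in F_\theta$, $\epsilon_\theta\le\epsilon$ and $s_\theta\ge B+\sigma$.

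In each epoch, every candidate runs the design that suits its own tail and reports an estimate with an error bar. The error bars do not reveal which candidates are valid, since a candidate can report a wide one and still assume too light a tail. When two reports conflict at a point, the algorithm therefore samples that point directly.

Below, the median of means of $Ln$ numbers is the median of the averages of $L$ consecutive blocks of length $n$. Free choices are made by fixed measurable rules.

---

**Algorithm 1: Refereed GP Design (Ref-GP)**

**Input:** $T$, $\delta\in(0,1)$, $B$, budget $R\ge B$, and $Z,G,\Theta$.

**Initialization:** $J=\lfloor\log_2T\rfloor$, $L=\lceil8\ln(J(|Z|+|\Theta|)/\delta)\rceil$, $g_0=0$.

**For** $m=1,2,\dots$, until $T$ rounds have been played:

1. Set $n=2^m$, $R_m=R\sqrt{n/T}$ and $\hat\Delta_m=\max_Zg_{m-1}-g_{m-1}$.
2. For each $\theta\in\Theta$, with $\tau_\theta=s_\theta n^{-1/q_\theta}$:
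   - *Design.* Start from $\rho=\max\{200\tau_\theta,\ (200s_\theta)^{p_\theta}R_m^{-\epsilon_\theta}\}$. Double $\rho$ until there are a distribution $\mu$ on $Z$ with $n\mu(\hat\Delta_m)\le R_m$ and weights $w_x\in\mathbb R^Z$ such that, for all $x\in Z$,
   $$\max\Big\{\max_{h\in F_\theta}|h(x)-\mu(w_xh)|,\ \ \tau_\theta\|w_x\|_{p_\theta,\mu}\Big\}\le\frac{\hat\Delta_m(x)+\rho}{1000}.\tag{4}$$
   Call the final value $\rho_{m,\theta}$.
   - *Estimate.* Play $Ln$ independent draws from $\mu$. Let $\tilde f_\theta(x)$ be the median of means of the numbers $w_x(x_t)y_t$.
   - *Fit.* Let $g_\theta$ minimize $\max_{x\in Z}|g(x)-\tilde f_\theta(x)|/(\hat\Delta_m(x)+\rho_{m,\theta})$ over $g\in G$.
3. *Referee.* Make all candidates active. While there are active $\theta,\theta'$ and $x\in Z$ with
   $$|g_\theta(x)-g_{\theta'}(x)|>\tfrac4{25}\big(\hat\Delta_m(x)+\max\{\rho_{m,\theta},\rho_{m,\theta'}\}\big),$$
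   run a *test*. Play $x$ for $Ln'$ rounds, where $n'=\min\{n,\lceil R_m/\hat\Delta_m(x)\rceil\}$ and $R_m/0=\infty$. Let $\bar y$ be the median of means of the payoffs. Deactivate whichever of $\theta,\theta'$ has its estimate at $x$ farther from $\bar y$.
4. Set $g_m=g_\theta$ for the active $\theta$ with the smallest $\rho_{m,\theta}$.

---

The doubling terminates, because $w_x=0$ satisfies (4) for large $\rho$.

The *default inputs* are as follows. The set $Z$ is a net such that every $x\in\mathcal X$ has some $z\in Z$ with $\|\phi(x)-\phi(z)\|_{\mathcal H}\le1/T$. The class $G$ is $F$ restricted to $Z$. The list has the $J^2$ candidates

$$F_\theta=F,\qquad 1/q_\theta=i/(2J),\qquad s_\theta=2^jB,\qquad 1\le i,j\le J .$$

For a Hölder continuous kernel, including the squared exponential (SE) and Matérn kernels, one can take $\ln|Z|=O(\ln T)$. Then $L=O(\ln(T/\delta))$.

**Lemma 3 (Confidence interval of Algorithm 1).** *Suppose that Assumption 2 holds, $f|_Z\in G$, and $\theta^*\in\Theta$ is valid. With probability at least $1-\delta$, for all $m\le J$ and $x\in Z$,*

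$$|g_m(x)-f(x)|\le\tfrac15\big(\hat\Delta_m(x)+\rho_{m,\theta^*}\big),$$

*and the sum of $\hat\Delta_m(x_t)$ over epoch $m$ is at most $3|\Theta|L(R_m+B)$.*

The reason is that $\theta^*$ wins every test it enters. The selected estimate then agrees with that of $\theta^*$, even if it comes from an invalid candidate. All the results of this section are proved in Appendix A.

**Theorem 4 (Cumulative regret bound of Algorithm 1).** *Run Algorithm 1 with the default inputs and any $R\ge B$. For every $(\epsilon,\nu)$, under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le C\,L\,J^2\,\Psi_T(R;\epsilon,\nu).$$

*If $(\epsilon,\nu)$ is known and the list is replaced by the single candidate $(F,\epsilon,s)$, the factor $J^2$ disappears.*

**Theorem 5 (Explicit rates).**

*(a) For every kernel, $\Psi_T(R;\epsilon,\nu)\le C\big(R+T(s^2\gamma_T)^{\frac{1+\epsilon}2}R^{-\epsilon}\big)$.*

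*(b) For the Matérn kernel, up to constants depending only on $d,\omega,l$,*

$$\Psi_T(R;\epsilon,\nu)\asymp\min\Big\{BT,\ R+T\big(B^Ds^q/R\big)^{\alpha}\Big\}.$$

With $R$ of order $\sqrt{\gamma_TT}$, part (a) gives regret $\tilde O(\sqrt{\gamma_T}\,T^{1-\epsilon/2})$ for all $\epsilon$. If the tail is known, the single candidate and $R=s\sqrt{\gamma_T}\,T^{1/p}$ give $O(Ls\sqrt{\gamma_T}\,T^{1/(1+\epsilon)})$, which saves a factor $\sqrt{\gamma_T}$ over (1).

For the Matérn kernel and $R=BT^a$, part (b) gives the exponent

$$\chi_a(\omega,\epsilon)=\max\Big\{a,\ 1-\frac{a\,\epsilon\omega}{\omega+d\epsilon}\Big\}.$$

Take $a=(\omega+d)/(2\omega+d)$, which does not involve the tail. Then $\chi_a=1-a\alpha$. This is smaller than the exponent in (2) exactly when $(\omega+d)(1+\epsilon)>2(\omega+d\epsilon)$, that is, when $(d-\omega)(1-\epsilon)>0$. If $\epsilon$ is known, $a=1/(1+\alpha)$ gives the exponent $\frac{\omega+d\epsilon}{\omega(1+\epsilon)+d\epsilon}$ of the lower bound in [2].

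**Computational complexity of Ref-GP.** Put $u_x(z)=\mu(z)w_x(z)$. With the default inputs, the first term in (4) is $B\|\phi(x)-\sum_zu_x(z)\phi(z)\|_{\mathcal H}$, which is computed from the kernel matrix. Also, $\|w_x\|_{p_\theta,\mu}^{p_\theta}=\sum_z|u_x(z)|^{p_\theta}\mu(z)^{1-p_\theta}$ is jointly convex in $(u_x,\mu)$. For fixed $\rho$, the design step is therefore a convex feasibility problem. The fit is convex too. A run solves $O(\ln^4T)$ convex programs with $O(|Z|^2)$ variables each. We do not claim that this is faster than the algorithms of [1].

**Ref-GP with unknown smoothness.** Suppose that the learner knows only that $|f|\le1$ and that $f$ lies in some Matérn RKHS. Run Algorithm 1 with $B=1$, $\delta=1/T$, $R=T^a$, $Z=\{0,1/T,\dots,1\}^d$ and $G=[-1,1]^Z$. Use the $J^3$ candidates

$$F_\theta=\{h:\|h\|_{j/J}\le J\},\qquad 1/q_\theta=i/(2J),\qquad s_\theta=J,\qquad 1\le i\le J,\quad 1\le j\le J^2 .$$

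**Theorem 6 (Unknown tail, smoothness and norm).** *Let $a\in[1/2,1)$. For all $\omega,l,\bar B,\epsilon,\nu$ there is a constant $C$, depending on these and on $d$, with the following property. If $|f|\le1$, $f$ has Matérn norm at most $\bar B$, and Assumption 2 holds, then this version satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le C(\ln T)^6\,T^{\chi_a(\omega,\epsilon)} .$$

## 5 Lower Bounds

Fix $x^\circ$ with $k(x^\circ,x^\circ)=1$, and let $\kappa^2=\max_x[k(x,x)-k(x,x^\circ)^2]$. Then $\kappa>0$ exactly when $\dim\mathcal H\ge2$.

For an arbitrary algorithm, let $V_0$ be its worst-case expected regret over $f\in F$ without noise. Let $V(\epsilon,\nu)$ be its worst-case expected regret under Assumptions 1 and 2.

**Theorem 7 (Lower bound for general kernels).** *Suppose that $\kappa>0$. For any algorithm, put $R=\max\{B,V_0\}$. Then, for all $\epsilon\in(0,1]$ and $\nu>0$,*

$$V(\epsilon,\nu)\ge c\,\kappa^4\,\frac{\nu}{s^{1+\epsilon}}\,\Psi_T(R;\epsilon,\nu).$$

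The budget $R$ does not depend on $(\epsilon,\nu)$, and $\nu/s^{1+\epsilon}\ge1/4$ whenever $\nu\ge B^{1+\epsilon}$. Run Ref-GP with this budget and $\delta=1/T$. By Theorem 4, its worst-case expected regret is at most $C\kappa^{-4}LJ^2\,V(\epsilon,\nu)$ on all those classes at once.

Theorem 7 also quantifies the cost of adaptation. For the SE kernel, an algorithm with regret $\tilde O(\sqrt T)$ under finite variance must suffer $T^{1-\epsilon/2}$, up to logarithms, at order $\epsilon$. The rate with a known tail is $T^{1/(1+\epsilon)}$.

For the Matérn family, consider a sequence of algorithms indexed by $T$. Let $V_T(\omega,\epsilon)$ be the worst-case expected regret when $B=\nu=l=1$. Define its *exponent function* by $\chi(\omega,\epsilon)=\limsup_T\ln V_T(\omega,\epsilon)/\ln T$.

**Theorem 8 (Pareto-optimal exponents).** *Every exponent function satisfies $\chi\ge\chi_a$ pointwise for some $a\in[1/2,1)$. The pointwise minimal exponent functions are exactly the $\chi_a$ with $a\in[1/2,1)$.*

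Both theorems are proved in Appendix B.

## 6 Conclusion

Heavy-tailed GP bandit optimization does not require the moment order or the moment bound. A single regret budget describes all the optimal ways of doing without them, and for Matérn kernels the same budget also pays for unknown smoothness. We have not determined the exact logarithmic factors. The upper and lower bounds also separate as $\nu/B^{1+\epsilon}\to0$, so the nearly noiseless regime is not characterized. Our results are theoretical, and we report no experiments.

## A Proofs of the Upper Bounds

The proofs use the technical lemmas of Appendix C. Epoch $J$ alone has at least $L2^J>T$ rounds, so no later epoch begins. For the analysis we let the process run to the end of epoch $J$, with zero noise after round $T$. This can only increase the regret. A star marks the parameters of $\theta^*$, and $\rho_m=\rho_{m,\theta^*}$. A superscript $Z$ means that the action set $\mathcal X$ is replaced by $Z$.

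### A.1 Proof of Lemma 3

Fix an epoch. Each probability below is conditional on the history before the samples concerned.

*The estimate of $\theta^*$.* By validity, $y_t$ and $\eta_t$ have conditional $L_{p^*}$ norm at most $s^*$. While the design of $\theta^*$ is played, $w_x(x_t)y_t$ has conditional mean $\mu(w_xf)$ and centred $L_{p^*}$ norm at most $2s^*\|w_x\|_{p^*,\mu}$. By Lemma 10 and (4), except with probability $|Z|e^{-L/8}$, every $x\in Z$ satisfies

$$|\tilde f_{\theta^*}(x)-f(x)|\le|f(x)-\mu(w_xf)|+16\tau^*\|w_x\|_{p^*,\mu}\le\tfrac1{50}(\hat\Delta_m(x)+\rho_m).$$

Since $f|_Z\in G$, the fit has objective value at most $1/50$. Hence

$$|g_{\theta^*}-f|\le\tfrac1{25}(\hat\Delta_m+\rho_m)\quad\text{on }Z.\tag{5}$$

*The tests.* There are at most $|\Theta|-1$ tests. By Lemma 10, each has $|\bar y-f(x)|\le8s^*(n')^{-1/q^*}$, except with probability $e^{-L/8}$. If $n'=n$, this bound is $8\tau^*\le\rho_m/25$. Otherwise $n'\ge R_m/\hat\Delta_m(x)$, and the bound is at most

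$$\tfrac1{25}\,\hat\Delta_m(x)^{1/q^*}\big((200s^*)^{p^*}R_m^{-\epsilon^*}\big)^{1/p^*}\le\tfrac1{25}(\hat\Delta_m(x)+\rho_m).$$

Consider a test between $\theta^*$ and $\theta$, and put $u=\hat\Delta_m(x)+\max\{\rho_m,\rho_{m,\theta}\}$. By (5), $|g_{\theta^*}(x)-\bar y|\le2u/25$. The two estimates differ by more than $4u/25$, so $|g_\theta(x)-\bar y|>2u/25$. Thus $\theta^*$ stays active.

The candidate selected in step 4 has $\rho_{m,\theta}\le\rho_m$ and no conflict with $\theta^*$. So $|g_m-g_{\theta^*}|\le\frac4{25}(\hat\Delta_m+\rho_m)$, and (5) gives the first claim.

*The cost.* Let $S$ be the sum of $\hat\Delta_m(x_t)$ over step 2. Given the start of the epoch, its terms are independent and lie in $[0,2B]$, and $\mathbb ES\le|\Theta|LR_m$. Since $e^v\le1+2v$ on $[0,1]$, we have $\mathbb Ee^{S/(2B)}\le e^{|\Theta|LR_m/B}$. So $S\le2|\Theta|LR_m+BL/4$, except with probability $e^{-L/8}$. Each test adds $Ln'\hat\Delta_m(x)\le L(R_m+2B)$. This gives the second claim.

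The total failure probability is at most $J(|Z|+|\Theta|)e^{-L/8}\le\delta$. ∎

### A.2 Proof of Theorem 4

*Step 1: a bound for general inputs.* We show that, on the event of Lemma 3,

$$\sum_{t\le T}\Delta^Z_f(x_t)\le C|\Theta|L\Big(R+JB+\sum_{m=1}^J2^m\rho_m\Big).\tag{6}$$

Let $r_0=4B$ and $r_m=\frac25r_{m-1}+\frac45\rho_m$. We claim that $|g_m-f|\le\frac14(\Delta^Z_f+r_m)$ on $Z$. This holds for $m=0$. If it holds for $m-1$, then $|\max_Zg_{m-1}-\max_Zf|\le r_{m-1}/4$, and therefore

$$\tfrac34\Delta_f^Z-\tfrac12r_{m-1}\le\hat\Delta_m\le\tfrac54\Delta_f^Z+\tfrac12r_{m-1}.\tag{7}$$

The right inequality and Lemma 3 give the claim for $m$.

Epoch $m$ has at most $2|\Theta|L2^m$ rounds. By the left inequality in (7) and Lemma 3, it contributes at most

$$|\Theta|L\big(4R_m+4B+\tfrac83\,2^{m-1}r_{m-1}\big)$$

to the left side of (6). The sum $\Sigma=\sum_{m=0}^J2^mr_m$ satisfies $\Sigma\le4B+\frac45\Sigma+\frac45\sum_m2^m\rho_m$. Thus $\Sigma\le20B+4\sum_m2^m\rho_m$. Finally $\sum_{m\le J}R_m\le4R$, and (6) follows.

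*Step 2: a valid candidate.* Write $\Psi=\Psi_T(R;\epsilon,\nu)$. Since $\mathrm{Reg}_T\le2BT$, we may assume $\Psi<BT/2$. Then $\Psi$ equals the second term of its minimum, $R\le BT$, and (3) gives $sT^{1/p}\le\Psi$. Hence $T^{1/q}>2s/B\ge2$. It follows that $1/q>1/(2J)$ and $s\le2^JB$. The default list therefore contains a valid $\theta^*$ with

$$s\le s^*\le2s,\qquad 0\le\frac1q-\frac1{q^*}\le\frac1{2J}.$$

Note that $T^{1/(2J)}\le2$. Also $\epsilon-\epsilon^*\le2/J$, because $\epsilon$ is a $4$-Lipschitz function of $1/q\in(0,1/2]$. The single candidate $(F,\epsilon,s)$ satisfies the same conditions.

*Step 3: the size of $\rho_m$.* Let $n=2^m$, $\tau=sT^{-1/q}\le\Psi/T$ and $\lambda=(T/n)^{1/q}\le\sqrt{T/n}$. Then $\tau^*\le4\lambda\tau$. Since $(R/s)^{\epsilon-\epsilon^*}\le T^{2/J}\le16$,

$$(200s^*)^{p^*}R_m^{-\epsilon^*}\le400^2\sqrt{T/n}\;s\,(s/R)^{\epsilon^*}\le C\sqrt{T/n}\;s^pR^{-\epsilon}.$$

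So the starting value of $\rho$ is at most $C\sqrt{T/n}\,\Psi/T$.

Put $b=4000\lambda$ and take any $\rho>b\Lambda^Z(R/4000;s)$. Apply Definition 2 on $Z$ to $g_{m-1}/b$, which is the restriction of a member of $F$. We obtain $\mu$ with

$$T\mu(\hat\Delta_m)\le\lambda R,\qquad bW_\mu(x;q,\tau)\le\hat\Delta_m(x)+\rho\quad(x\in Z).$$

The first inequality implies $n\mu(\hat\Delta_m)\le R_m$. Since $q^*\ge q$, Lemma 12(i) gives

$$W_\mu(x;q^*,\tau^*)\le4\lambda W_\mu(x;q,\tau)\le(\hat\Delta_m(x)+\rho)/1000 .$$

By Lemma 11, (4) is feasible at this $\rho$. So $\rho_m$ is at most the larger of the starting value and $2b\Lambda^Z(R/4000;s)$. Parts (ii) and (iv) of Lemma 12 now yield

$$2^m\rho_m\le C\sqrt{2^m/T}\,\Psi .$$

Sum over $m$ and insert the result in (6). We have $JB\le2B\sqrt T\le2sT^{1/p}\le2\Psi$. Replacing $\Delta_f^Z$ by $\Delta_f$ adds at most $B$ in total. Hence $\mathrm{Reg}_T\le C|\Theta|L\Psi$. ∎

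### A.3 Proof of Theorem 5

(a) Lemma 13 with $n=T$ and Lemma 14(a) give $\Lambda(R;s)\le R/T+48(s^2\gamma_T)^{p/2}R^{-\epsilon}$. Since $\gamma_T\ge\frac12\ln2$, the last term of $\Psi_T$ is absorbed.

(b) Lemmas 13 and 14(b) give $\Lambda(R;s)\le R/T+C(B^Ds^q/R)^\alpha$, where we used $q\alpha\le2$. Moreover,

$$(B^Ds^q/R)^\alpha=B^{D\alpha}(s^pR^{-\epsilon})^{1-D\alpha}\ge\min\{B,s^pR^{-\epsilon}\}.$$

These two facts prove the upper bound. Lemma 15 with $v=s$ gives $\Lambda(R;s)\ge c\min\{B,(B^Ds^q/R)^\alpha\}$, which proves the lower bound. ∎

### A.4 Proof of Theorem 6

Constants here may depend on $d,\omega,l,\bar B,\epsilon,\nu$. Since $\mathrm{Reg}_T\le2T$, we may assume that $T$ exceeds such a constant. The function $f$ has an extension with $\|f\|_\omega\le C$, and $\|\cdot\|_\omega$ increases with $\omega$. So there is a valid candidate with

$$\omega/2\le\omega-1/J\le\omega^*\le\omega,\qquad 0\le1/q-1/q^*\le1/(2J).$$

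Its exponent $\alpha^*=1/(q^*+d/\omega^*-1)$ is at least $\alpha-C/J$. Hence $R^{-\alpha^*}\le CT^{-a\alpha}$.

Apply Lemma 13 on $Z$ to the class $F_{\theta^*}$, the gap function $\hat\Delta_m/1000$ and the budget $R_m/1000$. By Lemma 14(b), we may take $M=C^{q^*}J^{q^*+d/\omega^*}$, so that $M^{\alpha^*}\le CJ^2$. With Lemma 11, this shows that (4) is feasible once

$$\rho\ge\max\{R_m/n,\ CJ^2R_m^{-\alpha^*}\}.$$

For the starting value of $\rho$, use $\epsilon^*\ge\alpha^*$, $R\ge1$, and $T^{1/p^*}\le R+TR^{-\epsilon^*}$, which is (3) at unit scale. Together these bounds give

$$2^m\rho_m\le CJ^2\sqrt{2^m/T}\,\big(R+TR^{-\alpha^*}\big).$$

Since $|\Theta|=J^3$ and $L\le CJ$, the right side of (6) is at most $CJ^6T^{\chi_a}$.

It remains to bound the discretization error. Put $\omega'=\min\{\omega,1/2\}$ and $r=|x-x'|$. Cauchy–Schwarz gives

$$|f(x)-f(x')|^2\le\|f\|_{\omega'}^2\int\min\{4,r^2|\xi|^2\}\,|\xi|^{-2\omega'-d}d\xi\le Cr^{2\omega'}.$$

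Playing on $Z$ therefore costs at most $CT^{1-\omega'}$. This is at most $CT^{\chi_a}$, because $a\alpha\le\omega$ and $a\ge1/2$. The failure event adds at most $2$ to the expectation. ∎

## B Proofs of the Lower Bounds

Fix an algorithm and write $V=V(\epsilon,\nu)$. Zero noise satisfies Assumption 2, so $V\ge V_0$. For a function $g$, let $\mu_g$ be the expected empirical distribution of the $T$ actions when the payoffs are exactly $g(x_t)$. If $g\in F$, then $T\mu_g(\Delta_g)\le V_0$.

**Lemma 9 (Concealed perturbation).** *If $g+h\in F$ and $\|h\|_{q,\mu_g}\le\frac\sigma4T^{-1/q}$, then for every $x$,*

$$V\ge\tfrac34T\big(h(x)-\Delta_g(x)\big)-T\mu_g(|h|).$$

*Proof.* Let $\pi(z)=\min\{1,(2|h(z)|/\sigma)^q\}$. At action $z$, pay $g(z)+h(z)/\pi(z)$ with probability $\pi(z)$, and pay $g(z)$ otherwise. The mean payoff is $g+h$. The noise vanishes if $\pi(z)\in\{0,1\}$. Otherwise its $L_p$ norm is at most $2|h(z)|\pi(z)^{-1/q}=\sigma$. So Assumption 2 holds.

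Couple this run with the noiseless run on $g$, using the same internal randomness. The two agree until the first payoff that differs from $g(x_t)$. Such a payoff occurs with probability at most $T\mu_g(\pi)\le2^{-q}\le1/4$. If none occurs, the regret for $g+h$ is at least

$$T\big(h(x)-\Delta_g(x)\big)-\sum_t|h(x_t)|,$$

where the $x_t$ are the actions of the noiseless run. Otherwise the regret is nonnegative. Taking expectations proves the claim when $h(x)\ge\Delta_g(x)$, and the other case is trivial. ∎

### B.1 Proof of Theorem 7

Let $e_0=\phi(x^\circ)$, and let $x'$ attain the maximum that defines $\kappa$. Let $e_1$ be the unit vector along the component of $\phi(x')$ orthogonal to $e_0$. Then $\max e_0=1$, $e_1(x^\circ)=0$ and $e_1(x')=\kappa$. Bessel's inequality gives $e_0(x)^2+e_1(x)^2\le1$. Hence $|e_1|\le1$ and $e_1^2\le2\Delta_{e_0}$.

*The term $R$.* The first-round regrets for $Be_1$ and $-Be_1$ sum to at least $\kappa B$. So $V_0\ge\kappa B/2$ and $R\le2V/\kappa$.

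*The last term of $\Psi_T$.* Let

$$b=\min\big\{\kappa B/5,\ (\kappa\sigma/16)^p(2R)^{-\epsilon}\big\},\qquad g=be_0,\qquad h=(4b/\kappa)e_1 .$$

Then $g$ and $g+h$ lie in $F$, $h(x')-\Delta_g(x')\ge2b$, and $T\mu_g(e_1^2)\le2V_0/b$. Since $q\ge2$,

$$T\|h\|_{q,\mu_g}^q\le(4b/\kappa)^q\,\frac{2R}b\le(\sigma/4)^q .$$

By Cauchy–Schwarz,

$$T\mu_g(|h|)\le\frac4\kappa\sqrt{2bTV_0}\le\frac{bT}2+\frac{16V_0}{\kappa^2}.$$

Lemma 9 now gives $bT\le V+16V_0/\kappa^2\le17V/\kappa^2$. As $b\ge\frac{\kappa^2}{512}\min\{B,\nu R^{-\epsilon}\}$, we obtain

$$T\min\{B,\nu R^{-\epsilon}\}\le C\kappa^{-4}V .$$

If the minimum is $B$, the theorem follows from $\Psi_T\le BT$. Otherwise, using (3) with $\sigma$ in place of $s$,

$$\sigma T^{1/p}\le R+T\nu R^{-\epsilon}\le C\kappa^{-4}V.\tag{8}$$

*The term $\Lambda$.* Put $\zeta=\sigma/(4s)\le1/4$. Fix any $g\in F$ and let $\mu=\mu_{\zeta g}$, so that $T\mu(\Delta_g)\le R/\zeta$. For any $h\in F$ with $\|h\|_{q,\mu}\le sT^{-1/q}$, Lemma 9 applies to $\zeta g$ and $\zeta h$. Also $T\mu(|\zeta h|)\le\sigma T^{1/p}/4$. Taking suprema over $h$, $x$ and $g$ gives

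$$\tfrac34\,\zeta\,T\Lambda(R/\zeta;s)\le V+\tfrac14\sigma T^{1/p}.$$

By Lemma 12(ii), $\Lambda(R/\zeta;s)\ge\zeta^\epsilon\Lambda(R;s)$. Since $\zeta^{1+\epsilon}\ge\nu/(16s^p)$, (8) yields $(\nu/s^p)\,T\Lambda(R;s)\le C\kappa^{-4}V$. Adding the second inequality of (8) and using $\nu/s^p\le1$ completes the proof. ∎

### B.2 Proof of Theorem 8

Let $a=\inf\chi\in[0,1]$, and take $a'>a$. For some $\omega'$, the noiseless regret on the unit ball of smoothness $\omega'$ is at most $R=T^{a'}$ for all large $T$.

Fix $(\omega,\epsilon)$. Apply Lemma 15 with $B=1$, $v=1/4$ and $\rho=c'T^{-a'\alpha}$, for a small constant $c'$. For large $T$, the function $g=\rho\psi_0$ also lies in the unit ball of smoothness $\omega'$. Hence $T\mu_g(\Delta_g)\le R$. Lemmas 15 and 9 give

$$V_T(\omega,\epsilon)\ge\tfrac34c'T^{1-a'\alpha}-2T^{a'} .$$

If $1-a\alpha>a$, letting $a'\downarrow a$ shows that $\chi(\omega,\epsilon)\ge1-a\alpha$. Since also $\chi\ge a$, we get $\chi\ge\chi_a$ in all cases. If $a<1/2$ or $a=1$, then $\chi_a\ge\chi_{1/2}$. This proves the first statement.

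Now let $1/2\le a<a'<1$. The value $\alpha$ ranges over $(0,1)$. We have $\chi_a<\chi_{a'}$ for $\alpha$ near $1$, and $\chi_a>\chi_{a'}$ for $\alpha$ near $0$. So these functions are pairwise incomparable. With Theorem 6 and the first statement, this proves the second. ∎

## C Technical Lemmas

**Lemma 10 (Median of means; cf. [4]).** *Suppose that each of $\xi_1,\dots,\xi_{Ln}$ has, given the past, mean $\bar\xi$ and centred $L_p$ norm at most $v$. With probability at least $1-e^{-L/8}$, their median of means is within $8vn^{-1/q}$ of $\bar\xi$.*

*Proof.* For $1<p\le2$ we have the standard inequality $|y+z|^p\le|y|^p+p\,\mathrm{sgn}(y)|y|^{p-1}z+2|z|^p$. By induction, a centred block sum has conditional $p$-th moment at most $2nv^p$. By Markov's inequality, a block average misses $\bar\xi$ by more than $8vn^{-1/q}$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the blocks do so with probability at most $e^{-L/8}$. ∎

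**Lemma 11 (Duality; cf. [17]).** *Let $\mu$ be a distribution on $Z$, let $x\in Z$ and $\tau>0$, and define $W_\mu$ from any centred RKHS ball $F'$. Then*

$$W_\mu(x;q,\tau)=\min_w\Big\{\max_{h\in F'}|h(x)-\mu(wh)|+\tau\|w\|_{p,\mu}\Big\}.$$

*Proof.* The set $F'|_Z$ is compact, convex and symmetric, so the absolute value can be dropped. The function $h(x)-\mu(wh)+\tau\|w\|_{p,\mu}$ is continuous, affine in $h$ and convex in $w$. Sion's minimax theorem lets us exchange $\inf_w$ and $\max_h$. The infimum over $w$ is $h(x)$ if $\|h\|_{q,\mu}\le\tau$, and $-\infty$ otherwise. The minimum is attained because the objective is coercive in the values of $w$ on the support of $\mu$. ∎

**Lemma 12 (Scaling and discretization).** *Let $b\ge1$. On either $\mathcal X$ or $Z$:*

*(i) $W_\mu(x;q,b\tau)\le bW_\mu(x;q,\tau)$;*

*(ii) $\Lambda(R/b;s)\le b^\epsilon\Lambda(R;s)$;*

*(iii) $\Lambda(R;bs)\le b^{1+\epsilon}\Lambda(R;s)$.*

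*For the default net and $R,s\ge B$, we also have*

*(iv) $\Lambda^Z(R;s)\le8\Lambda(R;s)+2B/T$.*

*Proof.* (i) Replace $h$ by $h/b$.

(ii) Let $\lambda=b^\epsilon$ and $g\in F$. Take $\mu$ with $T\mu(\Delta_{g/\lambda})\le R$. Let $\mu'$ be $\lambda^{-q}\mu$ plus an atom of mass $1-\lambda^{-q}$ at a maximizer of $g$. Then $T\mu'(\Delta_g)\le\lambda^{1-q}R=R/b$ and $\|h\|_{q,\mu}\le\lambda\|h\|_{q,\mu'}$. By (i), $W_{\mu'}-\Delta_g\le\lambda(W_\mu-\Delta_{g/\lambda})$.

(iii) A measure with $T\mu(\Delta_{g/b})\le R/b$ has $T\mu(\Delta_g)\le R$. So (i) gives $\Lambda(R;bs)\le b\Lambda(R/b;s)$, and (ii) finishes the proof.

(iv) Given $\mu$ with $T\mu(\Delta_g)\le R$, move each point to a nearest net point to obtain $\mu'$. This changes the value of any $h\in F$ by at most $B/T$. Hence

$$T\mu'(\Delta^Z_g)\le2R,\qquad \|h\|_{q,\mu}\le\|h\|_{q,\mu'}+sT^{-1/q},\qquad \Delta_g^Z\ge\Delta_g-B/T\ \text{ on }Z.$$

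So $\Lambda^Z(2R;s)\le\Lambda(R;2s)+B/T$. Now apply (ii) and (iii). ∎

For the next two lemmas, fix $q$, $s$ and a class $F'$. A finite measure $N$ on a set $A$ is *$u$-certifying* if every $h\in F'$ with $\int|h|^qdN\le s^q$ satisfies $|h|\le u$ on $A$.

**Lemma 13 (Level sets).** *Let $\Delta$ be continuous on a compact set, with minimum $0$, and let $\beta\ge2$. Suppose that every nonempty compact subset has a $u$-certifying measure of mass at most $Mu^{-\beta}$, whenever $Mu^{-\beta}\le n$. Then for every $R>0$ there is a probability measure $\mu$ with $n\mu(\Delta)\le R$ such that, for the class $F'$ and all $x$,*

$$W_\mu(x;q,sn^{-1/q})\le\Delta(x)+\rho,\qquad\rho=\max\big\{R/n,\ (4M/R)^{1/(\beta-1)}\big\}.$$

*Proof.* We have $M\rho^{-\beta}\le R/(4\rho)\le n/4$. For each nonempty set $A_j=\{2^j\rho\le\Delta+\rho\le2^{j+1}\rho\}$ with $j\ge0$, take a $2^j\rho$-certifying measure from the hypothesis. Their sum $N$ has mass at most $2M\rho^{-\beta}\le n$, and

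$$\int\Delta\,dN\le\sum_{j\ge0}M(2^j\rho)^{-\beta}\,2^{j+1}\rho\le4M\rho^{1-\beta}\le R .$$

Let $\mu$ be $N/n$, with the remaining mass placed at a zero of $\Delta$. On $A_j$ the width is at most $2^j\rho\le\Delta+\rho$. ∎

**Lemma 14 (Certifying measures).** *The hypothesis of Lemma 13 holds in the following cases.*

*(a) $F'=F$, $s\ge B$ and $n\le T$, with $\beta=q$ and $M=(s\sqrt{12\gamma_T})^q$.*

*(b) $F'=\{h:\|h\|_\omega\le b\}$ on a compact subset of $[0,1]^d$, with $\beta=q+D$ and $M=C^qb^Ds^q$. One constant $C$ serves for all $\omega$ in a given interval $[\omega_-,\omega_+]\subset(0,\infty)$, and it depends only on $d$ and this interval.*

*Proof.* (a) For $u\ge B$ use the zero measure. Otherwise let $j=\lceil(s\sqrt{6\gamma_T}/u)^q\rceil$, which is at most $Mu^{-q}\le T$. We use the maximum-variance design, as in [7]. Put

$$v_i(x)=\Big\langle\phi(x),\Big(I+\sum_{t\le i}\phi(z_t)\otimes\phi(z_t)\Big)^{-1}\phi(x)\Big\rangle,$$

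and choose $z_i$ to maximize $v_{i-1}$ on $A$. The functions $v_i\le1$ decrease in $i$. The determinant lemma gives $\sum_{i\le j}\ln(1+v_{i-1}(z_i))\le2\gamma_T$. So $v_j\le3\gamma_T/j$ on $A$.

If $h\in F$ and $\sum_{i\le j}|h(z_i)|^q\le s^q$, the Cauchy–Schwarz and Hölder inequalities give, on $A$,

$$h(x)^2\le v_j(x)\Big(B^2+\sum_{i\le j}h(z_i)^2\Big)\le6\gamma_Ts^2j^{-2/q}\le u^2 .$$

Thus unit masses at $z_1,\dots,z_j$ form a $u$-certifying measure.

(b) Cauchy–Schwarz gives $|h|\le C_0b$, so we may assume $u<C_0b$. Let $j_0=\lceil\omega_+\rceil$, and consider a cube of side $r\le1$. In the Fourier integral of $h$, discard the frequencies $|\xi|>1/r$. For the others, replace $e^{i\xi\cdot x}$ by its Taylor polynomial of degree $j_0$ at the centre of the cube. This gives a real polynomial $P$ such that, on the cube,

$$|h-P|^2\le Cb^2\int\min\{1,(r|\xi|)^{2j_0+2}\}\,|\xi|^{-2\omega-d}d\xi\le C_1^2b^2r^{2\omega}.$$

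Let $m_0$ be the dimension of the space of polynomials of degree at most $j_0$. Split $[0,1]^d$ into at most $C(b/u)^D$ equal closed cubes with $(m_0+1)C_1br^\omega\le u/2$.

For each cube $Q$ that meets $A$, choose a barycentric spanner [23] as follows. Take a basis of the polynomials restricted to $A\cap Q$. Choose as many points $z_i\in A\cap Q$ as there are basis elements, maximizing the absolute determinant of the evaluation matrix. There are at most $m_0$ such points. By Cramer's rule, $|P|\le m_0\max_i|P(z_i)|$ on $A\cap Q$. Hence

$$|h|\le m_0\max_i|h(z_i)|+u/2\quad\text{on }A\cap Q .$$

Give every chosen point mass $(2m_0s/u)^q$. Then $\int|h|^qdN\le s^q$ forces $|h(z_i)|\le u/(2m_0)$, so $N$ is $u$-certifying. Its mass is at most $C^qb^Ds^qu^{-q-D}$. ∎

**Lemma 15 (Bump functions).** *There is a smooth function $\psi_0$, depending only on $d$, with the following property for every Matérn kernel. Let $R,v>0$ and*

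$$0<\rho\le c\min\{B,(B^Dv^q/R)^\alpha\},$$

*where $c$ depends only on $d,\omega,l$. Then $g=\rho\psi_0$ has norm at most $B/2$. Moreover, for every $\mu$ with $T\mu(\Delta_g)\le R$, there are $h$ and $x$ with*

$$\|h\|_{\mathcal H}\le B/2,\qquad\|h\|_{q,\mu}\le vT^{-1/q},\qquad T\mu(|h|)\le2R,\qquad h(x)-\Delta_g(x)=\rho .$$

*Proof.* Fix a smooth $\psi\ge0$ with maximum $1$ and support in $(0,1)^d$, and put $\psi_0(x)=\psi(2x)$. Split $[1/2,1]^d$ into $K^d$ equal cubes, and let $\psi_i$ be the copy of $\psi$ rescaled to cube $i$. A change of variables in $\|\cdot\|_\omega$ gives $\|\psi_0\|_{\mathcal H}\le C_2$ and $\|\psi_i\|_{\mathcal H}\le C_2K^\omega$.

Take $K=\lfloor(B/(4C_2\rho))^{1/\omega}\rfloor$, which is at least $1$ for small $c$. Then $K^d\ge(B/\rho)^D/C$. Since $\Delta_g=\rho$ on $[1/2,1]^d$, the interior of some cube $i$ has $\mu$-mass at most $R/(T\rho K^d)$.

Let $h=2\rho\psi_i$, and let $x$ maximize $h$. The RKHS norm bounds, the bound on $\mu(|h|)$ and the identity at $x$ follow directly. Finally,

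$$T\|h\|_{q,\mu}^q\le C\,2^q\rho^{q+D-1}RB^{-D}.$$

This is at most $v^q$ for small $c$, uniformly in $q$, because $q\alpha\le2$ and $\alpha\le1$. ∎
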